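# Average Case Analysis and the price of giving up momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Since [You53] it has been known that, on a quadratic, gradient descent can reproduce an optimal method at one iteration fixed in advance. We ask how closely a single sequence of step sizes can follow the average-case optimal method at all iterations, for an arbitrary spectral distribution.

The answer is a factor of exactly $t+1$. Every distribution with finite moments has a random schedule whose expected error at each iteration $t$ equals $t+1$ times the optimal error. No smaller factor can be guaranteed, even if gradient descent is given arbitrarily many extra iterations. The same construction turns a momentum method into a random schedule that matches, on every quadratic, the mean and covariance of that method stopped at a random time.

## 1 Introduction

Momentum is the usual source of acceleration in first order optimization. In the average case analysis of quadratics it arises by itself: [PS20] showed that the optimal method for any expected spectral distribution is a momentum method. This one method is optimal at every iteration.

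[Cun21; Cun+22] computed the optimal rates for distributions with power-law edges and for Gamma distributions. The report [Cun21] also reviews acceleration without momentum, in which the step sizes are the inverse roots of an optimal polynomial. The two topics do not combine directly. The optimal roots move at each iteration, while gradient descent keeps every root it has ever used. We ask what this restriction costs.

[You53; LF71; AGZ21] treat Chebyshev step sizes and their ordering. [AGZ21, Theorem 15] notes that conjugate gradient can be matched at one prescribed iteration. [VY24] obtain a schedule with the optimal worst-case exponent over a class of power-law spectra. On general smooth convex functions, no fixed positive schedule has Nesterov's rate at all times [Tsa+26].

[Rei91] uses Leja points as inverse step sizes, and [PZ11; Kal17; AP24] use independent arcsine variables. These schedules need no horizon and attain the optimal $t$-th root of the error asymptotically, which says nothing about sublinear rates. We know of no earlier bound that compares one schedule with the optimal method at every iteration and for every spectrum.

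Write $e_t$ for the optimal error at iteration $t$. Our contributions are the following.

- Every distribution has a random schedule with expected error exactly $(t+1)e_t$ for all $t$ (Theorem 3). On a fixed quadratic, $e_t$ is the error of conjugate gradient.
- The factor $t+1$ cannot be lowered at any $t$, even with extra iterations (Theorem 6).
- An optimal rate $t^{-r}$, with $r\ge1$, can always be turned into $t^{1-r}$ without momentum, and in general into nothing better. On one explicit distribution, momentum converges as $1/t$ and no step-size sequence converges at all (Theorem 7).
- Random step sizes can simulate a given momentum method on all quadratics at once (Theorem 2). For Beta and Gamma distributions this lowers the price to an explicit constant (Proposition 4.1).

The upper bounds combine a classical identity of random matrix theory with Lyons' monotone coupling of determinantal measures [Lyo03]. Chaining these couplings into one ordering is the idea that [SU26] used to choose pivots in Gaussian elimination, and theirs is the closest work in technique. The factor $t+1$ has the same origin as the one in volume sampling [Des+06]. The lower bounds rest on a separate construction.

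**Organization** Section 2 sets up the problem. Section 3 defines the schedules, Section 4 gives their rates, and Section 5 gives the lower bounds. Section 6 works out a small case. Proofs are in the appendices.

## 2 Polynomials and Average-Case Error

We minimize $f(x)=\frac12(x-x^\star)^\top H(x-x^\star)$ with $H\succeq0$ of size $d$. A first order method satisfies $x_t-x^\star=P_t(H)(x_0-x^\star)$, where $P_t$ has degree at most $t$ and is *residual*, meaning $P_t(0)=1$.

Let $H$ be random with expected spectral distribution (e.s.d.) $\mu$. Let $x_0-x^\star$ be independent of $H$, with second moment matrix $I/d$. The expectations of $\|x_t-x^\star\|^2$, $2f(x_t)$ and $\|\nabla f(x_t)\|^2$ are then

$$\int|P_t|^2\,d\nu,\qquad d\nu=\lambda^l\,d\mu,\tag{1}$$

with $l=0,1,2$ respectively [PS20]. We discard any mass at $0$. For $l=0$ this amounts to measuring the distance to the set of minimizers.

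**Remark 1.** Equation (1) also holds for one fixed quadratic, with $\mu=\sum_i\langle x_0-x^\star,v_i\rangle^2\delta_{\lambda_i}$ and $(\lambda_i,v_i)$ the eigenpairs of $H$. For each $l$, every finitely supported $\nu$ on $(0,\infty)$ arises this way.

**Definition 1.** A measure $\nu$ on $\mathbb C$ is *admissible* if it is positive and nonzero, all its absolute moments are finite, and $\nu(\{0\})=0$. Its *optimal error* is

$$e_t=e_t(\nu)=\min\Big\{\int|P|^2d\nu:\ \deg P\le t,\ P(0)=1\Big\}.$$

Let $N\le\infty$ be the number of points in the support of $\nu$, and let $p_k$, for $k<N$, be its orthonormal polynomials. For $t<N$ we define the kernel $K_t$, and Cauchy–Schwarz gives the value of $e_t$:

$$K_t(x,y)=\sum_{k=0}^tp_k(x)\overline{p_k(y)},\qquad e_t=\frac1{K_t(0,0)}.\tag{2}$$

If $\nu$ lives on $(0,\infty)$, the minimizer is the residual orthogonal polynomial of degree $t$ for $\lambda\,d\nu$ [PS20].

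### 2.1 Methods without momentum

Gradient descent, $x_t=x_{t-1}-h_t\nabla f(x_{t-1})$, has residual polynomials

$$Q_t(\lambda)=\prod_{i=1}^t(1-h_i\lambda).$$

Its last-iterate and best-iterate errors are

$$\mathcal E_t=\int|Q_t|^2d\nu,\qquad\mathcal B_t=\min_{s\le t}\mathcal E_s.$$

A *random schedule* is a random sequence $(h_t)$ drawn independently of the problem. From now on $\mathbb E$ is the expectation over the schedule. Randomization cannot take any method below $e_t$.

**Remark 2.** Independent, identically distributed real steps do not accelerate in mean square, because $\mathbb E\,Q_t(\lambda)^2\ge(1-\lambda\,\mathbb Eh_1)^{2t}$. The steps below are strongly dependent.

## 3 Optimization methods

### 3.1 The determinantal schedule

Let $\Delta(z)=\prod_{i<j}(z_j-z_i)$. For finite $t\le N$, let $\mathbb P_t$ be the probability measure on $\mathbb C^t$ proportional to

$$|\Delta(z_1,\dots,z_t)|^2\prod_{i=1}^t|z_i|^2\,d\nu(z_i).\tag{3}$$

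**Theorem 1.** *Let $\nu$ be admissible. There is a random sequence $z_1,z_2,\dots$ such that, for every finite $t\le N$, its first $t$ terms in uniformly shuffled order have law $\mathbb P_t$. With step sizes $h_i=1/z_i$,*

$$\mathbb E\big[Q_t(x)\overline{Q_t(y)}\big]=\frac{K_t(x,y)}{K_t(0,0)}\qquad\text{for all }t<N\text{ and }x,y\in\mathbb C.\tag{4}$$

We call $(h_i)$ a *determinantal schedule of $\nu$*. If $N$ is finite, we set $h_i=0$ for $i>N$. When $\nu$ lives on $(0,\infty)$, the steps $1/z_i$ are real and positive.

### 3.2 Simulating a momentum method

Consider a method with steps $\gamma_k>0$ and momentum $m_0=0$, $m_k>0$ for $k\ge1$:

$$y_{k+1}=y_k+m_k(y_k-y_{k-1})-\gamma_k\nabla f(y_k).\tag{5}$$

We attach to it the weights

$$\pi_k=\frac{\gamma_k}{\gamma_0\,m_1\cdots m_k}.$$

**Theorem 2.** *Suppose $\sum_k\pi_k=\infty$. There is a random schedule of positive steps, depending only on $(\gamma_k,m_k)$, with the following property. For every quadratic, every $x_0=y_0$ and every $t$, the iterate $x_t$ has the same mean and covariance as $y_\tau$, where $\tau\in\{0,\dots,t\}$ is drawn with probabilities proportional to $\pi_k$. In particular,*

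$$\mathbb E f(x_t)=\frac{\sum_{k\le t}\pi_kf(y_k)}{\sum_{k\le t}\pi_k},$$

*and the same holds for the other two metrics.*

The hypothesis holds whenever $m_k\le1$ and $\sum_k\gamma_k=\infty$.

**Example 1** (Generalized Chebyshev Method)**.** This method of [Cun21] uses the residual orthogonal polynomials of $\lambda^\beta(L-\lambda)^\alpha d\lambda$. Its weights are $\pi_k=\Theta(k^{2\beta+1})$, by [Sze75, (4.1.1), (4.3.3)]. So any rate $O(t^{-r})$ with $r<2\beta+2$, on any distribution, carries over to gradient descent. The robustness of the method to a misspecified distribution therefore does not depend on momentum.

## 4 Average Case Rates without Momentum

Our main upper bound assumes no regularity. The distribution may have gaps, atoms, a singular part or unbounded support.

**Theorem 3.** *For every admissible $\nu$, a determinantal schedule of $\nu$ satisfies*

$$\mathbb E\,\mathcal E_t=(t+1)\,e_t\qquad\text{for all }t\ge0.$$

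Fixing one draw gives a deterministic method.

**Corollary 4.** *There is an absolute constant $C$ such that every admissible $\nu$ has a deterministic schedule with*

$$\mathcal E_t\le Ct^2\log^2(t+1)\,e_t\quad\text{and}\quad\mathcal B_{2t}\le Ct\log^2(t+1)\,e_t\qquad\text{for all }t\ge1.$$

**Remark 3.** Theorem 3 also covers the operators $F(x)=A(x-x^\star)$ with $A$ normal, studied in [DPS20]. There the optimal method has in general no short recurrence [FM84]. Yet the memoryless iteration $x_t=x_{t-1}-h_tF(x_{t-1})$, run in complex arithmetic, stays within the factor $t+1$ in expectation. For a fixed normal system, this compares it with the squared GMRES residual at every step.

For the classical distributions it is better to simulate the optimal method itself.

**Proposition 4.1.** *Let $\beta>0$ and $\alpha>-1$. Let $d\nu=\lambda^{\beta-1}(1-\lambda)^\alpha d\lambda$ on $(0,1)$, or $d\nu=\lambda^{\beta-1}e^{-\lambda}d\lambda$ on $(0,\infty)$. A determinantal schedule of $\lambda\,d\nu$ satisfies, on $\nu$,*

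$$\mathbb E\,\mathcal E_t=\frac{(t+1)(\beta+1)}{t+\beta+1}\,e_t\le(\beta+1)\,e_t.$$

If the e.s.d. behaves like $\lambda^\xi$ at $0$, then $\beta=\xi+l+1$, so the factor depends only on the left edge. For function values under the Marchenko–Pastur law of ratio one, it is at most $5/2$. In the Gamma case, by contrast, every constant positive step size diverges.

Since (4) holds pointwise, it also gives worst-case rates.

**Proposition 4.2.** *(a) There is a random schedule such that, for all $t$ and all quadratics with $0\preceq H\preceq LI$,*

$$\mathbb Ef(x_t)\le\frac{3L\|x_0-x^\star\|^2}{2(2t+1)(2t+3)}.$$

*(b) For every infinite compact $\Lambda\subset(0,\infty)$ there is a random schedule such that, for all $t\ge1$,*

$$\max_{\lambda\in\Lambda}\mathbb E\,Q_t(\lambda)^2\le2t\,(\log_2t+3)^2\min_{\deg P\le t,\ P(0)=1}\ \max_{\lambda\in\Lambda}P(\lambda)^2.$$

The bound in (a) is within a factor $3$ of the classical minimax value $L\|x_0-x^\star\|^2/(2(2t+1)^2)$.

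## 5 Lower Bounds

Gradient descent can be optimal at any one iteration, so a lower bound has to play different iterations against each other. In the construction below, a single nonzero step that is not the inverse of an eigenvalue prevents convergence forever. The step sizes in this section are arbitrary real or complex numbers.

**Theorem 5.** *Let $\epsilon_0\ge\epsilon_1\ge\dots>0$ and $\delta>0$. There is an admissible $\nu$ with infinite support in $[1,\infty)$ such that:*

1. *For all $t$, $\ e_t\le(1+\delta)\big(\sum_{k\le t}1/\epsilon_k\big)^{-1}$.*
2. *For every $n$ and $\theta\in(0,1)$ there is $\eta>0$ such that every step sequence with $\inf_s\mathcal E_s\le\eta$ has $\mathcal E_t\ge\theta\epsilon_t$ for all $t\le n$.*

*In particular, every step sequence with $\inf_s\mathcal E_s=0$ has $\mathcal E_t\ge\epsilon_t$ for all $t$.*

The measure $\lambda^{-l}d\nu$ is finite, so up to a constant factor $\nu$ comes from an e.s.d. in each of the three metrics.

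A *slowdown* is a nondecreasing map $\varphi:\mathbb N\to\mathbb N$ with $\varphi(t)\ge t$. It may grow arbitrarily fast.

**Theorem 6.** *Let $\varphi$ be a slowdown.*

*(a) Let $\rho:\mathbb N\to(0,\infty)$. Suppose every finitely supported admissible $\nu$ on $(0,\infty)$ has a random schedule with $\mathbb E\,\mathcal B_{\varphi(t)}\le\rho(t)e_t$ for all $t$. Then $\rho(t)\ge t+1$ for all $t$.*

*(b) For every $\delta\in(0,1)$ there is one admissible $\nu$ on $[1,\infty)$, with $(t+1)e_t\to0$, on which every step sequence with $\inf_s\mathcal E_s=0$ satisfies*

$$\mathcal B_{\varphi(t)}\ge(1-\delta)(t+1)\,e_t\qquad\text{for all }t\ge0.$$

Theorem 3 is therefore exactly optimal. By Remark 1, part (a) concerns fixed finite-dimensional quadratics that the schedule knows completely. It thus applies to every adaptive step-size rule as well.

The loss is also visible in the exponents.

**Theorem 7.** *(a) For every $r\ge1$ there is an admissible $\nu$ on $[1,\infty)$ with $e_t=O(t^{-r})$, on which every random schedule has $\mathbb E\,\mathcal B_t=\Omega(t^{1-r})$.*

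*(b) For every $r>1$ there is a probability measure $\nu$ on $(0,1]$ with $e_t=O(t^{-r})$, on which every random schedule has $\limsup_tt^{r-1}\,\mathbb E\,\mathcal B_t>0$.*

In part (b), $\nu$ is the e.s.d. of a smooth problem, with error measured in the metric $l=0$.

**Example 2** (Convergence only with momentum)**.** Taking $\epsilon_t=1$ and $A=3$ in the proof of Theorem 5 gives

$$\nu=\sum_{j\ge0}\Big(\prod_{i\ge0,\ i\ne j}(1-3^{j-i})^{-2}\Big)\delta_{3^j}.$$

Here $e_t=O(1/t)$, while every step sequence has $\inf_t\mathcal E_t>0$.

Discrete measures whose behaviour changes after multiplication by one factor $|\lambda-z|^2$ are familiar from the index of determinacy in the moment problem [BD95]. Our construction is of that kind, although the proof uses only Lagrange interpolation.

## 6 A Worked Example

Let $\nu=9\delta_1+6\delta_2+\delta_3$, for which $e_1=16/7$, $e_2=2/7$ and $e_3=0$.

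| $(z_1,z_2,z_3)$ | Probability | $\mathcal E_1$ | $\mathcal E_2$ | $\mathcal E_3$ |
|---|---|---|---|---|
| $(1,3,2)$ | $3/14$ | $10$ | $2/3$ | $0$ |
| $(3,1,2)$ | $3/14$ | $14/3$ | $2/3$ | $0$ |
| $(2,1,3)$ | $4/14$ | $5/2$ | $1$ | $0$ |
| $(2,3,1)$ | $4/14$ | $5/2$ | $1$ | $0$ |
| Mean | | $32/7=2e_1$ | $6/7=3e_2$ | $0$ |

Table 1: The determinantal schedule for three eigenvalues.

This example shows that the exact factor needs randomness. A deterministic schedule with $\mathcal E_3=0$ must use each eigenvalue once. The condition $\mathcal E_1\le2e_1$ then forces $z_1=2$, which gives $\mathcal E_2=1>3e_2$.

## 7 Conclusion

Over all spectral distributions, momentum is worth exactly a factor $t+1$ in expected error, and extra iterations cannot make up for it. On Beta and Gamma distributions it is worth at most a constant.

| Regime | Optimal method | Random step sizes, at every iteration |
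|---|---|---|
| Any admissible distribution | $e_t$ | $(t+1)e_t$, sharp |
| Polynomial rate, $r\ge1$ | $O(t^{-r})$ | $O(t^{1-r})$, sharp |
| Beta or Gamma, edge exponent $\xi$ | $e_t$ | at most $(\xi+l+2)\,e_t$ |
| Worst case on $[0,L]$ | minimax value | at most $3$ times the minimax value |

Table 2: Errors with and without momentum.

Our results have two limits. For the last iterate of a deterministic schedule, we place the price only between $t+1$ and $O(t^2\log^2t)$. Also, the upper bounds are existence results in exact arithmetic: we give no efficient sampler for the schedules and no analysis of rounding errors.

## References

[You53] D. Young. "On Richardson's method for solving linear systems with positive definite matrices". *J. Math. Phys.* 32 (1953).

[KW60] J. Kiefer and J. Wolfowitz. "The equivalence of two extremum problems". *Canad. J. Math.* 12 (1960).

[LF71] V. I. Lebedev and S. A. Finogenov. "The order of choice of the iteration parameters in the cyclic Čebyšev iteration method". *Zh. Vychisl. Mat. Mat. Fiz.* 11 (1971).

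[Sze75] G. Szegő. *Orthogonal Polynomials*. 4th ed. AMS, 1975.

[Chi78] T. S. Chihara. *An Introduction to Orthogonal Polynomials*. Gordon and Breach, 1978.

[FM84] V. Faber and T. Manteuffel. "Necessary and sufficient conditions for the existence of a conjugate gradient method". *SIAM J. Numer. Anal.* 21 (1984).

[Rei91] L. Reichel. "The application of Leja points to Richardson iteration and polynomial preconditioning". *Linear Algebra Appl.* 154–156 (1991).

[BD95] C. Berg and A. J. Durán. "The index of determinacy for measures and the $\ell^2$-norm of orthonormal polynomials". *Trans. AMS* 347 (1995).

[AV03] G. Akemann and G. Vernizzi. "Characteristic polynomials of complex random matrix models". *Nucl. Phys. B* 660 (2003).

[BDS03] J. Baik, P. Deift and E. Strahov. "Products and ratios of characteristic polynomials of random Hermitian matrices". *J. Math. Phys.* 44 (2003).

[Lyo03] R. Lyons. "Determinantal probability measures". *Publ. Math. IHÉS* 98 (2003).

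[Des+06] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. "Matrix approximation and projective clustering via volume sampling". *Theory Comput.* 2 (2006).

[PZ11] L. Pronzato and A. Zhigljavsky. "Gradient algorithms for quadratic optimization with fast convergence rates". *Comput. Optim. Appl.* 50 (2011).

[Lyo14] R. Lyons. "Determinantal probability: basic properties and conjectures". arXiv:1406.2707 (2014).

[Kal17] Z. Kalousek. "Steepest descent method with random step lengths". *Found. Comput. Math.* 17 (2017).

[DPS20] C. Domingo-Enrich, F. Pedregosa and D. Scieur. "Average-case acceleration for bilinear games and normal matrices". arXiv:2010.02076 (2020).

[PS20] F. Pedregosa and D. Scieur. "Acceleration through spectral density estimation". *ICML* (2020).

[AGZ21] N. Agarwal, S. Goel and C. Zhang. "Acceleration via fractal learning rate schedules". arXiv:2103.01338 (2021).

[Cun21] L. Cunha. "Average Case Analysis and the polynomial view on first order methods". Report (2021).

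[Cun+22] L. Cunha, G. Gidel, F. Pedregosa, D. Scieur and C. Paquette. "Only tails matter: average-case universality and robustness in the convex regime". arXiv:2206.09901 (2022).

[AP24] J. M. Altschuler and P. A. Parrilo. "Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule". arXiv:2412.05790 (2024).

[VY24] M. Velikanov and D. Yarotsky. "Tight convergence rate bounds for optimization under power law spectral conditions". *JMLR* 25 (2024).

[SU26] R. Shah and J. Urschel. "Entry growth in Gaussian elimination". arXiv:2608.19189 (2026).

[Tsa+26] C.-E. Tsai, I. Fatkhullin, L. Zhang and N. He. "Lower bounds for anytime acceleration of gradient descent". arXiv:2607.02053 (2026).

## A Proofs of Section 3

Let $E$ be a finite set and $V\subset\mathbb C^E$ a subspace with basis $v_1,\dots,v_t$. The determinantal measure $\mathbf P^V$ gives each $t$-element set $B\subset E$ a probability proportional to $|\det[v_i(a)]_{i\le t,\,a\in B}|^2$.

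**Lemma 8** ([Lyo03]; see [Lyo14, Theorem 2.7] and the remark on Strassen's theorem before it)**.** *If $V\subset V'$, there is a coupling of $B\sim\mathbf P^V$ and $B'\sim\mathbf P^{V'}$ with $B\subset B'$ almost surely.*

**Proof of Theorem 1.** Let $\sigma$ be $|z|^2d\nu$ normalized to a probability measure.

*Finite support.* This case is the chain of [SU26] for a weighted Vandermonde matrix. Let $E$ be the support, and for $t\le N$ set

$$V_t=\Big\{\big(\sqrt{\sigma(\{a\})}\,P(a)\big)_{a\in E}:\ \deg P<t\Big\}.$$

These spaces are nested and $\dim V_t=t$. In the monomial basis, $\mathbf P^{V_t}(B)$ is proportional to $|\Delta(B)|^2\prod_{a\in B}\sigma(\{a\})$. This is (3) with the order forgotten.

Use the couplings of Lemma 8 as the transitions of a Markov chain $B_0\subset B_1\subset\dots\subset B_N$. Let $z_t$ be the single element of $B_t\setminus B_{t-1}$.

*Infinite support.* Choose finitely supported probability measures $\sigma_n$ on $\mathbb C\setminus\{0\}$ that converge weakly to $\sigma$, with convergence of all absolute moments. Almost every sequence of empirical measures of $\sigma$ has these properties.

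Fix $t$. The measure $\sigma_n$ eventually has at least $t$ atoms, and $|\Delta|^2$ is uniformly integrable under $\sigma_n^{\otimes t}$. Hence the probability measures proportional to $|\Delta|^2d\sigma_n^{\otimes t}$ converge weakly to $\mathbb P_t$.

Let $z^{(n)}$ be the sequence built above from $\sigma_n$, padded with ones. For each $t$, the variable $\max_{i\le t}|z_i^{(n)}|$ converges in law. So the laws of $z^{(n)}$ are tight on $\mathbb C^{\mathbb N}$, and we let $z$ be a subsequential limit. Shuffling the first $t$ coordinates commutes with weak limits, so $z$ has the stated property. In particular each $z_i$ is almost surely a nonzero point of the support.

*Second moments.* The following computation is classical [BDS03; AV03]. When all $z_i$ are nonzero,

$$\Delta(x,z_1,\dots,z_t)=Q_t(x)\,\Delta(z_1,\dots,z_t)\prod_{i=1}^tz_i.$$

The polynomial $Q_t$ is symmetric in the $z_i$, and $\nu(\{0\})=0$. So the left side of (4) is a constant multiple of

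$$\int\Delta(x,z_1,\dots,z_t)\,\overline{\Delta(y,z_1,\dots,z_t)}\;d\nu^{\otimes t}(z).$$

By column operations, $\Delta(z_0,\dots,z_t)=c\,\det[p_k(z_i)]_{0\le i,k\le t}$ for some $c\neq0$. Expand both determinants over permutations and integrate. By orthonormality, only pairs of permutations that agree on $\{1,\dots,t\}$ contribute, and such permutations are equal. The integral is therefore $|c|^2\,t!\,K_t(x,y)$. Taking $x=y=0$ fixes the constant. □

**Proof of Theorem 2.** The residual polynomials $R_k$ of (5) satisfy $R_0=1$ and

$$\gamma_k\lambda R_k=-R_{k+1}+(1+m_k)R_k-m_kR_{k-1}.\tag{6}$$

Define a linear functional on polynomials by $\mathcal L(R_0)=1$ and $\mathcal L(R_k)=0$ for $k\ge1$. By Favard's theorem [Chi78], $\mathcal L(R_jR_k)=0$ for $j\ne k$. Computing $\mathcal L(\lambda R_kR_{k-1})$ from (6) in both ways gives

$$\frac{\mathcal L(R_k^2)}{\gamma_{k-1}}=\frac{m_k\,\mathcal L(R_{k-1}^2)}{\gamma_k},$$

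so $\mathcal L(R_k^2)=1/\pi_k>0$.

Let $P=\sum_kb_k\pi_kR_k$ be a nonzero real polynomial. From (6) and the relation $m_k\pi_k/\gamma_k=\pi_{k-1}/\gamma_{k-1}$ we get

$$\mathcal L(\lambda P^2)=\sum_{k\ge0}\frac{\pi_k}{\gamma_k}(b_k-b_{k+1})^2>0.$$

Both $\mathcal L(P^2)$ and $\mathcal L(\lambda P^2)$ are thus positive definite. By Stieltjes' moment theorem [Chi78], $\mathcal L$ is integration against a measure $\nu$ on $[0,\infty)$ with infinite support. Its kernel is

$$K_t(x,y)=\sum_{k\le t}\pi_kR_k(x)R_k(y)\qquad(x,y\in\mathbb R).$$

The residual polynomial $K_t(\cdot,0)/K_t(0,0)$ has squared norm $1/\sum_{k\le t}\pi_k$. This bounds $\nu(\{0\})$ and tends to $0$, so $\nu$ is admissible.

Take a determinantal schedule of $\nu$. Equation (4) reads

$$\mathbb E[Q_t(x)Q_t(y)]=\mathbb E[R_\tau(x)R_\tau(y)],$$

and $y=0$ gives $\mathbb E\,Q_t(x)=\mathbb E\,R_\tau(x)$. Evaluate these identities at the eigenvalues of $H$. In an eigenbasis, they say that $x_t-x^\star$ and $y_\tau-x^\star$ have the same first and second moments. □

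## B Proofs of Section 4

**Proof of Theorem 3.** For $t<N$, equations (2) and (4) give

$$\mathbb E\,\mathcal E_t=e_t\int K_t(\lambda,\lambda)\,d\nu(\lambda)=(t+1)\,e_t.$$

If $N$ is finite and $t\ge N$, then $Q_t$ vanishes on the support and both sides are $0$. □

**Proof of Corollary 4.** Let $c_t=1/(t\log^2(t+1))$, except that $c_t=1/\log^2(t+1)$ when $t$ is a power of two. Then $C_0=\sum_{t\ge1}c_t$ is finite. By Theorem 3,

$$\sum_{1\le t<N}\frac{c_t\,\mathcal E_t}{(t+1)e_t}$$

has mean at most $C_0$. Fix a draw for which this sum is at most $C_0$ and $\mathcal E_t=0$ for $t\ge N$. It satisfies $\mathcal E_t\le C_0(t+1)e_t/c_t$ for all $t\ge1$, which gives the first bound. For the second, use the power of two $s\in[t,2t)$ and $e_s\le e_t$. □

**Proof of Proposition 4.1.** Let $d\omega=\lambda\,d\nu$, let $R_k$ be its residual orthogonal polynomials, and let $N_k=\int R_k^2d\omega$. Recall that $\int R_k^2d\nu=e_k(\nu)$. Equations (2) and (4), applied to $\omega$, give

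$$\mathbb E\,\mathcal E_t=e_t(\omega)\sum_{k\le t}\frac{e_k(\nu)}{N_k}.\tag{7}$$

*Gamma case.* The derivative of $\lambda^\beta e^{-\lambda}R_k^2$ integrates to zero, and $\int R_kR_k'\,d\omega=0$. Hence $\beta e_k(\nu)=N_k$, and the sum in (7) is $(t+1)/\beta$. The Laguerre norms [Sze75, (5.1.1), (5.1.7)] give

$$e_t(\nu)=\frac{\Gamma(\beta)\Gamma(\beta+1)\,t!}{\Gamma(t+\beta+1)}.$$

Replacing $\beta$ by $\beta+1$ yields $e_t(\omega)/e_t(\nu)=\beta(\beta+1)/(t+\beta+1)$. Substituting in (7) proves the claim.

*Beta case.* The derivative of $\lambda^\beta(1-\lambda)^{\alpha+1}R_k^2$ integrates to zero, and $(1-\lambda)R_k'+kR_k$ has degree less than $k$. Hence

$$\beta\,\big(e_k(\nu)-N_k\big)-(\alpha+1)N_k-2kN_k=0.$$

So $e_k(\nu)/N_k=(2k+\alpha+\beta+1)/\beta$, and the sum in (7) is $(t+1)(t+\alpha+\beta+1)/\beta$. The Jacobi norms [Sze75, (4.1.1), (4.3.3)] give

$$e_t(\nu)=\frac{\Gamma(\beta)\Gamma(\beta+1)\,t!\,\Gamma(t+\alpha+1)}{\Gamma(t+\beta+1)\,\Gamma(t+\alpha+\beta+1)},\qquad\frac{e_t(\omega)}{e_t(\nu)}=\frac{\beta(\beta+1)}{(t+\beta+1)(t+\alpha+\beta+1)}.$$

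Substituting in (7) proves the claim. □

**Proof of Proposition 4.2.** (a) Let $\nu$ be the image of $\sin^2\theta\,d\theta$ on $(0,\pi/2)$ under $\lambda=L\sin^2\theta$. Its orthonormal polynomials are $\frac2{\sqrt\pi}\sin((2k+1)\theta)/\sin\theta$. By (4), for $\lambda\in[0,L]$,

$$\lambda\,\mathbb E\,Q_t(\lambda)^2=L\,\frac{\sum_{k\le t}\sin^2((2k+1)\theta)}{\sum_{k\le t}(2k+1)^2}\le\frac{3L}{(2t+1)(2t+3)}.$$

Summing over the eigendirections gives the claim.

(b) By the Kiefer–Wolfowitz theorem [KW60], for each $n$ there is a probability measure $\nu_n$ on $\Lambda$ such that $\max_\Lambda P^2\le(n+1)\int P^2d\nu_n$ for all real $P$ of degree at most $n$. Take a determinantal schedule of the probability measure

$$\nu=\sum_{k\ge0}\frac{\nu_{2^k}}{(k+1)(k+2)}.$$

For $k=\lceil\log_2t\rceil$ and $\lambda\in\Lambda$,

$$K_t(\lambda,\lambda)=\max_{\deg P\le t}\frac{P(\lambda)^2}{\int P^2d\nu}\le(2^k+1)(k+1)(k+2)\le2t\,(\log_2t+3)^2.$$

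Also $1/K_t(0,0)=e_t(\nu)$ is at most the minimax value on $\Lambda$. Now apply (4). □

## C Proofs of Section 5

**Proof of Theorem 5.** For a constant $A\ge3$, put

$$a_j=A^j\sqrt{\epsilon_0/\epsilon_j},\qquad w_j=\prod_{i\ge0,\ i\ne j}\Big|1-\frac{a_j}{a_i}\Big|^{-1},\qquad\nu=\sum_{j\ge0}\epsilon_jw_j^2\,\delta_{a_j}.$$

Then $a_0=1$ and $a_{j+1}\ge Aa_j$, so the products converge. The sum $S=\sum_j1/(\epsilon_ja_j^2)$ is finite.

*Step 1: the optimal error.* Let $F_k(\lambda)=\prod_{i<k}(1-\lambda/a_i)$ and $C_A=\prod_{i\ge1}(1-A^{-i})^{-1}$. We have $F_k(a_j)=0$ for $j<k$. For $j\ge k$,

$$w_j|F_k(a_j)|=\prod_{k\le i<j}\Big(\frac{a_j}{a_i}-1\Big)^{-1}\prod_{i>j}\Big(1-\frac{a_j}{a_i}\Big)^{-1}\le C_A(A-1)^{-(j-k)}.$$

Let $P=\sum_{k\le t}c_kF_k$. Since $\epsilon_j\le\epsilon_k$ for $j\ge k$,

$$\sqrt{\epsilon_j}\,w_j|P(a_j)|\le C_A\sum_{k\le\min(j,t)}(A-1)^{-(j-k)}|c_k|\sqrt{\epsilon_k}.$$

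Young's convolution inequality gives

$$\int|P|^2d\nu\le\Big(C_A\frac{A-1}{A-2}\Big)^2\sum_{k\le t}|c_k|^2\epsilon_k.$$

The $F_k$ span all polynomials, so $\nu$ is admissible. The prefactor tends to $1$ as $A\to\infty$, and we fix $A$ so that it is at most $1+\delta$. Taking $c_k$ proportional to $1/\epsilon_k$ with $\sum_kc_k=1$ proves claim 1.

*Step 2: aligned steps are slow.* Let $Z=\{0\}\cup\{1/a_j:j\ge0\}$, a compact set. Call $(h_1,\dots,h_n)$ *aligned* if its entries lie in $Z$ and its nonzero entries are distinct.

Take an aligned tuple and $t\le n$. Let $j$ be the least index such that $1/a_j$ is not among $h_1,\dots,h_t$, so $j\le t$. Then $w_j|Q_t(a_j)|$ is the product of $(1-a_j/a_i)^{-1}$ over the unused indices $i>j$, which is at least $1$. Hence

$$\mathcal E_t\ge\epsilon_j\ge\epsilon_t.\tag{8}$$

*Step 3: other steps cannot be repaired.* Let $G$ be a residual polynomial of degree $M$, and interpolate it at $a_0,\dots,a_M$. The $j$-th Lagrange polynomial has absolute value $\prod_{i\le M,\,i\ne j}|1-a_j/a_i|^{-1}\le w_j$ at $0$. Thus $1\le\sum_jw_j|G(a_j)|$. By Cauchy–Schwarz,

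$$|G(a_j)|\le\frac{C\,|Q_s(a_j)|}{a_j}\ \text{ for all }j\quad\Longrightarrow\quad\mathcal E_s\ge\frac1{C^2S}.\tag{9}$$

We use this twice. First, let $h$ be one of the first $s$ steps, and take $G=Q_s/(1-h\lambda)$. Since $|1-ha_j|\ge a_j\operatorname{dist}(h,Z)$, we get

$$\mathcal E_s\ge\frac{\operatorname{dist}(h,Z)^2}{S}.\tag{10}$$

Second, let $d_k>0$ be the distance from $1/a_k$ to the rest of $Z$. Suppose two of the first $s$ steps, $h$ and $h'$, both lie within $d_k/2$ of $1/a_k$. Take

$$G=\frac{Q_s}{(1-h\lambda)(1-h'\lambda)}\,\Big(1-\frac\lambda{a_k}\Big).$$

Then $G(a_k)=0$. For $j\ne k$, put $g=|1/a_j-1/a_k|\ge d_k$. Both $h$ and $h'$ are at distance at least $g/2$ from $1/a_j$, so $|G(a_j)|\le4|Q_s(a_j)|/(g\,a_j)$. By (9),

$$\mathcal E_s\ge\frac{d_k^2}{16S}.\tag{11}$$

*Step 4: compactness.* Suppose claim 2 fails for some $n$ and $\theta$. Then there are a fixed $t\le n$, step sequences $h^{(m)}$ and times $s_m$ with

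$$\mathcal E_{s_m}(h^{(m)})\to0,\qquad\mathcal E_t(h^{(m)})<\theta\epsilon_t.$$

Since $e_n>0$, eventually $s_m>n$. By (10), $\operatorname{dist}(h_i^{(m)},Z)\to0$ for each $i\le n$. Along a subsequence, the first $n$ steps therefore converge to a point of $Z^n$. By (11), this point is aligned. As $\mathcal E_t$ is continuous in the steps, the limit has $\mathcal E_t\le\theta\epsilon_t$, which contradicts (8). □

To pass to finite support we use Gauss quadrature [Sze75, §3.4]. For an admissible measure on $(0,\infty)$ with infinite support, it gives a positive measure on $M+1$ points of $(0,\infty)$ with the same moments up to order $2M+1$. The two measures have the same $e_t$ and the same $\mathcal E_t$, for all $t\le M$ and all step sequences.

**Proof of Theorem 6.** (a) Fix $n$ and $\delta\in(0,1)$. Choose a positive nonincreasing sequence with $\epsilon_t=1$ for $t\le\varphi(n)$ and $\epsilon_t\le1/(t\rho(t))$ for $t>\varphi(n)$. Take $\nu$ from Theorem 5, and take $\eta$ from claim 2 with horizon $\varphi(n)$ and $\theta=1-\delta$. By claim 1, for $m>\varphi(n)$,

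$$e_n\le\frac{1+\delta}{n+1},\qquad\rho(m)e_m\le2\rho(m)\epsilon_m\le\frac2m.$$

Apply the hypothesis to the Gauss quadrature of $\nu$ with $\varphi(m)+1$ nodes. By Markov's inequality, the resulting schedule has $\mathcal B_{\varphi(m)}\le\eta$ with probability at least $1-2/(m\eta)$. On that event, claim 2 gives $\mathcal B_{\varphi(n)}\ge1-\delta$. Hence

$$\rho(n)\,\frac{1+\delta}{n+1}\ \ge\ \mathbb E\,\mathcal B_{\varphi(n)}\ \ge\ (1-\delta)\Big(1-\frac2{m\eta}\Big).$$

Let $m\to\infty$ and then $\delta\to0$.

(b) Fix an integer $m\ge6/\delta$. Let $T_{-1}=T_0=0$, and choose integers

$$T_{i+1}>\max\{\varphi(T_i),\ (i+1+m)\,T_i\}\qquad(i\ge0).$$

Set $\epsilon_t=1/(i+m)$ for $T_i\le t<T_{i+1}$. For such $t$ we have $\varphi(t)<T_{i+2}$ and $T_{i-1}\le t/(i+m)$. Therefore

$$\epsilon_{\varphi(t)}\sum_{k\le t}\frac1{\epsilon_k}\ \ge\ (t+1-T_{i-1})\,\frac{i+m-1}{i+m+1}\ \ge\ \Big(1-\frac3m\Big)(t+1).$$

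Apply Theorem 5 with $\delta/2$ in place of $\delta$. Claim 1 gives

$$\epsilon_{\varphi(t)}\ge\frac{1-\delta/2}{1+\delta/2}\,(t+1)e_t\ge(1-\delta)(t+1)e_t.$$

In particular $(t+1)e_t\to0$. Every step sequence with $\inf_s\mathcal E_s=0$ has $\mathcal B_{\varphi(t)}\ge\epsilon_{\varphi(t)}$, which finishes the proof. □

**Proof of Theorem 7.** Let $\epsilon_t=(t+1)^{1-r}$. Then $\big(\sum_{k\le t}1/\epsilon_k\big)^{-1}\le r(t+1)^{-r}$.

(a) Take $\nu$ from Theorem 5, so that $e_t=O(t^{-r})$. Each step sequence has either $\mathcal E_t\ge\epsilon_t$ for all $t$, or $\inf_t\mathcal E_t>0$. In both cases $c=\inf_t\mathcal E_t/\epsilon_t$ is positive, and $\mathcal B_t\ge c\,\epsilon_t$. For a random schedule this gives $\mathbb E\,\mathcal B_t\ge(\mathbb Ec)\,\epsilon_t$ with $\mathbb Ec>0$.

(b) We build finitely supported measures $\nu_1,\nu_2,\dots$ in turn. Let $D_{k-1}$ be the total number of atoms of $\nu_1,\dots,\nu_{k-1}$, with $D_0=0$.

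1. Choose $n_k\ge k$ with $2\epsilon_{n_k}\le2^{-k}(2D_{k-1}+1)^{-r}$. This is possible because $r>1$.
2. Apply Theorem 5 to the sequence $\min(\epsilon_t,\epsilon_{n_k})$ with $\delta=1$. Take $\eta_k$ from claim 2 with horizon $n_k$ and $\theta=1/2$.
3. Choose $M_k>n_k$ with $\epsilon_{M_k}\le\eta_k$, and pass to the Gauss quadrature with $M_k+1$ nodes.
4. Rescale its nodes by a common factor, so that they lie in $(0,1]$ and to the left of all earlier atoms. Call the result $\nu_k$.

Rescaling changes neither the optimal errors nor the set of error curves that gradient descent can produce. The mass of $\nu_k$ is $e_0(\nu_k)\le2^{-k}(2D_{k-1}+1)^{-r}$. So $\nu=\sum_k\nu_k$ is a finite measure on $(0,1]$.

*Optimal error.* Let $D_{k-1}\le t<D_k$ and $u=t-D_{k-1}\le M_k$. Let $W$ be the residual polynomial whose roots are the atoms of $\nu_1,\dots,\nu_{k-1}$. Let $P$ be the optimal polynomial of degree $u$ for $\nu_k$. Being an orthogonal polynomial, $P$ has its roots in the convex hull of the support of $\nu_k$.

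A residual polynomial with positive roots takes values in $[0,1]$ between $0$ and its smallest root. Testing with $WP$ therefore gives

$$e_t(\nu)\le e_u(\nu_k)+\sum_{i>k}e_0(\nu_i)\le e_u(\nu_k)+(t+1)^{-r}.$$

If $t\le2D_{k-1}$, then $e_u(\nu_k)\le e_0(\nu_k)\le(t+1)^{-r}$. Otherwise $u+1\ge(t+1)/2$, and claim 1 gives $e_u(\nu_k)\le2^{r+1}r\,(t+1)^{-r}$. Thus $e_t(\nu)=O(t^{-r})$.

*Gradient descent.* On $\nu_k$, claim 2 shows that every step sequence has either $\mathcal B_{M_k}>\eta_k\ge\epsilon_{M_k}$ or $\mathcal B_{n_k}\ge\epsilon_{n_k}/2$. Errors on $\nu$ are at least those on $\nu_k$. So on $\nu$, for every step sequence and every $k$,

$$\frac{\mathcal B_{n_k}}{\epsilon_{n_k}}+\frac{\mathcal B_{M_k}}{\epsilon_{M_k}}\ge\frac12.$$

Taking expectations gives $\limsup_t\mathbb E\,\mathcal B_t/\epsilon_t\ge1/4$. Normalizing $\nu$ to a probability measure changes only the constants. □
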